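\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Dom}{Dom}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{conditionT}{Condition (T$_\rho$)}
\newtheorem*{conditionS}{Condition (S)}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp conditions on the time variable for the avoidance of the Lavrentiev gap in one-dimensional problems with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords.} Lavrentiev gap, reparametrization, state constraint, Osgood condition, radial convexity, extended valued Lagrangian

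\begin{abstract}
Let $F(y)=\int_t^TL(s,y,y')\,ds$ on $W^{1,p}([t,T];\R^n)$, where $L\ge0$ is Borel and possibly extended valued. Mariconda gave conditions under which a trajectory is approximated, in norm and without excess of energy in the limit, by Lipschitz reparametrizations, which preserve every state constraint. His conditions include radial convexity in the velocity and a Lipschitz condition in time. We replace the latter by the requirement that $G=1+|v|^p+L$ grow at most by a fixed factor within a time $\rho(G)$, and we determine exactly which nonincreasing functions $\rho$ exclude the gap. For radially convex Lagrangians the criterion is $\int^\infty\rho(k)\,dk=\infty$. Without convexity it is $\int^\infty\rho(k)k^{-1/p}\,dk=\infty$ if $p>1$, and $\inf\rho>0$ if $p=1$. Thus, for Lagrangians bounded on bounded sets, the largest admissible exponent in $|\partial_sL|\le CG^\beta$ is $2$ with radial convexity and $2-1/p$ without it. For real valued Lagrangians no continuity in any variable is needed, and the approximations coincide with the trajectory outside sets of vanishing measure. The hypotheses on the effective domain are reduced to two conditions along the trajectory; in the autonomous case these are also necessary for approximation by reparametrizations.
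\end{abstract}

\section{Introduction}

This paper concerns the functional
\[F(y)=\int_t^TL(s,y(s),y'(s))\,ds,\qquad y\in W^{1,p}(I;\R^n),\quad I=[t,T],\quad p\ge1,\]
whose Lagrangian $L(s,z,v)$ is a Borel function of time, state and velocity with values in $[0,+\infty]$. One would like to approximate a trajectory of finite energy by Lipschitz trajectories with the same end points, obeying the same state constraint and having almost the same energy. The examples of Mani\`a \cite{Mania} and of Ball and Mizel \cite{BM} show that this can fail for polynomial Lagrangians. This failure is the Lavrentiev gap.

In those examples the dependence on time is essential. For {\em autonomous} Lagrangians that are locally bounded at small velocities, Alberti and Serra Cassano \cite{ASC} excluded the gap when one end point is prescribed. In the scalar case, Cerf and Mariconda \cite{CM} reduced the boundedness assumption to one on the graphs of two functions. Mariconda \cite{M2} treated both end points and {\em non autonomous} products $L=\Lambda(s,z,v)\Psi(s,z)$, where $\Psi$ is continuous in time and $\Lambda$ satisfies the so-called Condition (S). For smooth $\Lambda$ this is essentially the bound
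\begin{equation}\label{eq:linear}
|\partial_s\Lambda|\le C\,G,\qquad G:=1+|v|^p+\Lambda .
\end{equation}

{\em State constraints} are preserved if one only changes the speed at which the trajectory is run. This method was used by Cellina, Ferriero and Marchini \cite{CFM} and developed by Mariconda \cite{M3,M1}; see also Bettiol, De Marco and Mariconda \cite{BDM}. Our starting point is \cite[Theorem 3.2]{M1}. It excludes the gap under Condition (S), radial convexity of $\Lambda$, continuity of $\Psi$ in time and several boundedness assumptions. For two end points it requires in addition that $\inf\Psi>0$ and that $\Lambda$ be real valued or blow up uniformly at the boundary of its effective domain.

A different kind of time dependence is allowed by the {\em balance conditions} that originate in the work of Zhikov \cite{Zh}. The closest result to ours is that of Borowski, Bousquet, Chlebicka, Lledos and Miasojedow \cite[Theorem 3]{BBCLM}, valid for any number of independent variables. On an interval, their hypothesis asks, roughly, that $G$ change at most by a fixed factor within a time of order $1/G$. Their theorem is for scalar trajectories without state constraints, and for real valued Lagrangians that are continuous in the state and convex, or comparable to a convex function, in the velocity. Bounds on the derivatives of $L$ by superlinear powers of $L$ also occur in the regularity theory of smooth coercive problems \cite{ST}.

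These results lead to the following questions.
\begin{enumerate}
\item How far can \eqref{eq:linear} be weakened in the setting of \cite{M1}?
\item Is radial convexity needed when state constraints are present?
\item Is any continuity in time needed?
\item Which assumptions on the effective domain are needed?
\end{enumerate}
To answer them we assume that $G$ grows at most by a fixed factor within a time $\rho(G)$, with $\rho$ nonincreasing. Condition (S) gives a constant $\rho$, and the condition of \cite{BBCLM} corresponds to $\rho(k)=c/k$. Theorems~\ref{thm:main} and~\ref{thm:sharp} yield the following exact criteria. The last column refers to the bound $|\partial_s\Lambda|\le CG^\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Class of Lagrangians & No gap in the class if and only if & Exponent\\ \hline
radially convex & $\int_1^\infty\rho(k)\,dk=\infty$ & $\beta\le2$\\
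arbitrary, $p>1$ & $\int_1^\infty\rho(k)k^{-1/p}\,dk=\infty$ & $\beta\le2-1/p$\\
arbitrary, $p=1$ & $\inf\rho>0$ & $\beta\le1$
\end{tabular}
\end{center}
This settles Questions 1 and 2: radial convexity is superfluous under Condition (S), but it does change the optimal condition in time. As to Question 3, no continuity is needed if the trajectory can be accelerated at finite cost at almost every instant. This is the case under the two end point hypotheses of \cite{M1}. As to Question 4, it is enough that the trajectory can be slowed down to a bounded speed at integrable cost and, for two end points, accelerated on a set of positive measure. Proposition~\ref{prop:nec} gives a converse. The whole of \cite[Theorem 3.2]{M1} is a special case of Theorem~\ref{thm:main}; see Remark~\ref{rem:compare}.

\section{Notation and basic assumptions}

\subsection{Basic assumptions}
Throughout, $p\ge1$, $I=[t,T]$ with $t<T$, and
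\[L(s,z,v)=\Lambda(s,z,v)\Psi(s,z,v),\]
where $\Lambda,\Psi:I\times\R^n\times\R^n\to[0,+\infty]$ are Borel and $0\cdot\infty=0$. We put
\[\Dom(\Lambda):=\{\Lambda<+\infty\},\qquad G(s,z,v):=1+|v|^p+\Lambda(s,z,v).\]
No structure is imposed on $\Dom(\Lambda)$. We call $\Lambda$ {\em radially convex} if $0<r\mapsto\Lambda(s,z,rv)$ is convex for all $(s,z,v)$.

Lebesgue measure is written $|\cdot|$, $\chi_E$ is the characteristic function of $E$, and $B_r$ is the closed ball of radius $r$ about the origin. For derivatives we fix Borel representatives. In expressions such as $G(s,y,y'/w)$, the functions $y,y',w$ are evaluated at the current point, usually called $\tau$.

\subsection{Two variational problems and the Lavrentiev gap}
Let $\mathcal S\subset\R^n$ and $X,Y\in\mathcal S$. Problem $(\mathcal P_X^{\mathcal S})$ is the minimization of $F$ over the functions $y\in W^{1,p}(I;\R^n)$ with $y(t)=X$ and $y(I)\subset\mathcal S$. Problem $(\mathcal P_{X,Y}^{\mathcal S})$ has the further condition $y(T)=Y$. We use the terminology of \cite{M1}.

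\begin{definition}
Let $y$ be admissible for one of these problems, with $F(y)<+\infty$. There is \textbf{no Lavrentiev gap} at $y$ if there are admissible Lipschitz functions $y_h$ with $y_h\to y$ in $W^{1,p}$ and $\limsup_hF(y_h)\le F(y)$. The \textbf{Lavrentiev phenomenon} occurs if the infimum over admissible Lipschitz functions is larger than the infimum over all admissible functions.
\end{definition}

\subsection{Reparametrizations}
A {\em change of time} for $y$ is an absolutely continuous $\varphi:I\to\R$ such that
\[\varphi(t)=t,\qquad \varphi(T)\ge T,\qquad \varphi'>0\ \text{a.e.},\qquad y'/\varphi'\in L^\infty .\]
The restriction $y_\varphi$ of $y\circ\varphi^{-1}$ to $I$ is Lipschitz, because $|y'|\le C\varphi'$. We call it a {\em Lipschitz reparametrization} of $y$. It satisfies $y_\varphi(t)=y(t)$ and $y_\varphi(I)\subset y(I)$, and also $y_\varphi(T)=y(T)$ if $\varphi(T)=T$.

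By the change of variables formula for monotone absolutely continuous functions, preimages of negligible sets under $\varphi$ are negligible. Hence $y_\varphi'\circ\varphi=y'/\varphi'$ a.e.\ on $\varphi^{-1}(I)$, and
\begin{equation}\label{eq:cv}
\int_{\varphi(E)}f(s,y_\varphi(s),y_\varphi'(s))\,ds=\int_E\varphi'\,f(\varphi,y,y'/\varphi')\,d\tau
\end{equation}
for Borel $f\ge0$ and measurable $E\subset\varphi^{-1}(I)$.

\subsection{Condition (T$_\rho$)}
From now on $\rho:\,]0,+\infty[\,\to\,]0,+\infty[$ is nonincreasing.

\begin{conditionT}
We say that $\Lambda$ satisfies (T$_\rho$) on $\mathcal K\subset\R^n$ if there is $\kappa\ge1$ such that, for $s\in I$ and $(\tau,z,v)\in\Dom(\Lambda)$ with $z\in\mathcal K$,
\[|s-\tau|\le\rho\big(G(\tau,z,v)\big)\quad\Longrightarrow\quad G(s,z,v)\le\kappa\,G(\tau,z,v).\]
\end{conditionT}

This implies no continuity in time. In \cite{M1,M2} the domain is a product, $\Dom(\Lambda)=I\times D_\Lambda$, and the following is assumed.

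\begin{conditionS}
For each bounded $\mathcal K$ there are $\kappa_0,\beta_0\ge0$, $\gamma\in L^1(I)$ and $\varepsilon_*>0$ such that, for a.e.\ $\sigma\in I$,
\[|\Lambda(s_2,z,v)-\Lambda(s_1,z,v)|\le\big(\kappa_0\Lambda(\sigma,z,v)+\beta_0|v|^p+\gamma(\sigma)\big)|s_2-s_1|\]
for all $(z,v)\in D_\Lambda$ with $z\in\mathcal K$ and all $s_1,s_2\in I$ within distance $\varepsilon_*$ of $\sigma$.
\end{conditionS}

\begin{lemma}\label{lem:T}\leavevmode
\begin{enumerate}
\item If $\Dom(\Lambda)=I\times D_\Lambda$ and (S) holds, then (T$_\rho$) holds on every bounded set with $\rho\equiv T-t$.
\item Let $\omega:\,]0,+\infty[\,\to\,]0,+\infty[$ be nondecreasing. Suppose that every $\Lambda(\cdot,z,v)$ is real valued and absolutely continuous, with
\begin{equation}\label{eq:omega}
|\partial_s\Lambda|\le G\,\omega(G)\qquad\text{for a.e. }s.
\end{equation}
Then (T$_\rho$) holds on $\R^n$ with $\kappa=e$ and $\rho(k)=1/\omega(ek)$.
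\end{enumerate}
\end{lemma}

\begin{proof}
We omit the arguments $(z,v)$.

1. Let $\varepsilon=\min\{\varepsilon_*,1/(2\kappa_0+1)\}$. For a.e.\ $\sigma$ and all $s\in I$ with $|s-\sigma|<\varepsilon$,
\[|\Lambda(s)-\Lambda(\sigma)|\le\tfrac12\Lambda(\sigma)+\beta_0|v|^p+|\gamma(\sigma)|.\]
So $C_\sigma^{-1}G(\sigma)\le G(s)\le C_\sigma G(\sigma)$, with $C_\sigma$ independent of $s,z,v$. Finitely many of the intervals $]\sigma-\varepsilon,\sigma+\varepsilon[$ cover $I$. Chaining the corresponding inequalities gives $G(s)\le\kappa G(\tau)$ for all $s,\tau\in I$.

2. Let $k=G(\tau)$ and suppose $G(s)>ek$. Let $s_1$ be the point between $\tau$ and $s$, closest to $\tau$, at which $G=ek$. Integrating $|\partial_s\log G|\le\omega(ek)$ between $\tau$ and $s_1$ gives $1\le\omega(ek)|s_1-\tau|<\omega(ek)|s-\tau|$.
\end{proof}

\subsection{Assumptions along a trajectory}
Fix $y\in W^{1,p}(I;\R^n)$. The first hypothesis says that $y$ can be slowed down to a bounded speed at finite cost.
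\begin{itemize}[leftmargin=3.5em]
\item[(W$_y$)] There are $W,g_0\in L^1(I)$, with $W\ge1$ and $y'/W\in L^\infty$, such that for a.e.\ $\tau\in I$
\[W(\tau)\,\Lambda\big(s,y(\tau),y'(\tau)/W(\tau)\big)\le g_0(\tau)\qquad\text{for all }s\in I.\]
\end{itemize}
If $\Lambda$ is bounded on $I\times y(I)\times B_{\nu_0}$ for some $\nu_0>0$, then (W$_y$) holds with
\begin{equation}\label{eq:W}
W=\max\{1,|y'|/\nu_0\}\in L^p(I).
\end{equation}
Hypothesis (W$_y$) is an integral version of the idea, used in \cite{CM}, of controlling the Lagrangian at selected velocities only.

The instants at which $y$ can be accelerated form the set
\[A_y:=\{\tau\in I:\ \Lambda(\tau,y(\tau),ry'(\tau))<+\infty\text{ for some }r>1\}.\]
The projection on $I$ of a Borel subset of $I\times\R$ is Lebesgue measurable, and the subset admits a Lebesgue measurable selection over it (Jankov--von Neumann and Lusin, \cite[Theorems 18.1 and 21.10]{Ke}). Thus $A_y$ is measurable, and there is a measurable function $\mu$ with
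\begin{equation}\label{eq:mu}
\mu:A_y\to\,]0,1[,\qquad G\big(\tau,y(\tau),y'(\tau)/\mu(\tau)\big)<+\infty .
\end{equation}
If $\Lambda$ is real valued then $A_y=I$. When $A_y$ does not have full measure we shall need:
\begin{itemize}[leftmargin=3.5em]
\item[(C$_y$)] For a.e.\ $\tau\in I$, the function $s\mapsto L(s,y(\tau),y'(\tau))$ is upper semicontinuous at $\tau$.
\end{itemize}

\section{Non-occurrence of the Lavrentiev gap and phenomenon}

\subsection{Non-occurrence of the gap}

\begin{theorem}[\textbf{Non-occurrence of the gap at $y$}]\label{thm:main}
Let $y\in W^{1,p}(I;\R^n)$ satisfy $\Lambda(\cdot,y,y')\in L^1(I)$. Let $X=y(t)$, $Y=y(T)$ and $\mathcal S\supset y(I)$. Assume that $\Psi$ is bounded on $I\times y(I)\times\R^n$, that (T$_\rho$) holds on $y(I)$, that (W$_y$) holds, and that one of the following is satisfied:
\begin{itemize}[leftmargin=3.5em]
\item[(O$_1$)] $\inf\rho>0$;
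\item[(O$_2$)] $p>1$, $W\in L^p(I)$ and $\displaystyle\int_1^\infty\rho(k)k^{-1/p}\,dk=+\infty$;
\item[(O$_3$)] $r\mapsto\Lambda(\tau,y(\tau),ry'(\tau))$ is convex on $]0,1]$ for a.e.\ $\tau$, and $\displaystyle\int_1^\infty\rho(k)\,dk=+\infty$.
\end{itemize}
Then:
\begin{enumerate}
\item If (C$_y$) holds, there is \textbf{no Lavrentiev gap} at $y$ for $(\mathcal P_X^{\mathcal S})$.
\item If (C$_y$) holds and $|A_y|>0$, there is \textbf{no Lavrentiev gap} at $y$ for $(\mathcal P_{X,Y}^{\mathcal S})$.
\item If $|I\setminus A_y|=0$, there is \textbf{no Lavrentiev gap} at $y$ for $(\mathcal P_{X,Y}^{\mathcal S})$, whether or not (C$_y$) holds. Moreover, the approximating sequence satisfies
\[|\{y_h\ne y\}|\to0,\qquad L(\cdot,y_h,y_h')\to L(\cdot,y,y')\ \text{ in }L^1(I).\]
\end{enumerate}
In all cases the $y_h=y_{\varphi_h}$ are Lipschitz reparametrizations of $y$, with $\varphi_h(T)=T$ in Claims 2 and 3. If (C$_y$) holds with continuity in place of upper semicontinuity, then $F(y_h)\to F(y)$ in Claims 1 and 2 as well.
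\end{theorem}

\begin{remark}[Comparison with \cite{M1} and \cite{M2}]\label{rem:compare}
Consider the hypotheses of \cite[Theorem 3.2]{M1}. They include the integrability of $\Lambda(\cdot,y,y')$ and the boundedness of $\Psi$.
\begin{itemize}
\item Condition (S) gives (T$_\rho$) and (O$_1$), by Lemma~\ref{lem:T}.
\item The domain $I\times D_\Lambda$ is star-shaped in $v$, and $\Lambda$ is bounded on its intersection with some set $I\times y(I)\times B_{\nu_0}$. This gives (W$_y$), with $W$ as in \eqref{eq:W}.
\item Condition (S) and the continuity of $\Psi$ in time give (C$_y$), with continuity.
\item For two end points, $\Lambda$ is real valued or tends uniformly to $+\infty$ as the distance to the complement of $\Dom(\Lambda)$ tends to $0$. The ``distance'' used there is Euclidean on pairs of points that differ only in $v$. In both cases the set $\{v:\Lambda(s,z,v)<+\infty\}$ is open for $s\in I$ and $z\in y(I)$, so $|I\setminus A_y|=0$.
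\end{itemize}
Thus Claims 1 and 3 contain that theorem. Its assumptions of radial convexity, of boundedness on sets well inside the domain, of positivity of $\Psi$, and its Condition (D) are not used. For two end points, the continuity of $\Psi$ is not used either.

In \cite[Theorem 3.1]{M2} the two end point hypothesis is that $\Lambda$ be bounded on $I\times U\times B_r$ for all $r$, where $U$ is a nonempty open subset of $y(I)$. Then $A_y\supset y^{-1}(U)$ has positive measure. Hence Claims 1 and 2 contain that result and extend it to state constraints.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main} it is enough that (T$_\rho$) and (W$_y$) hold for $s,\tau$ outside a fixed negligible set. Indeed, they are ultimately applied only for a.e.\ $\tau$, with $s=\tau$ or $s=\varphi_h(\tau)$.
\end{remark}

When $\inf\rho>0$, and in particular in the autonomous case, the hypotheses (W$_y$) and $|A_y|>0$ are exactly what is needed.

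\begin{proposition}[\textbf{Necessity}]\label{prop:nec}
Let $\Psi\equiv1$, and let $y\in W^{1,p}(I;\R^n)$ be a function of finite energy that is not Lipschitz. Assume (C$_y$), and (T$_\rho$) on $y(I)$ with $\inf\rho>0$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are a Lipschitz $x:I\to\R^n$ with $F(x)<+\infty$ and a nondecreasing $\sigma:I\to I$ such that $y=x\circ\sigma$.
\item (W$_y$) holds and $|A_y|>0$.
\item There are changes of time with $\varphi_h(T)=T$, $y_{\varphi_h}\to y$ in $W^{1,p}$ and $\limsup_hF(y_{\varphi_h})\le F(y)$.
\end{enumerate}
If $y$ is injective, they are also equivalent to the absence of a gap at $y$ for $(\mathcal P^{\mathcal S}_{y(t),y(T)})$ with $\mathcal S=y(I)$.
\end{proposition}

\begin{proof}
Claim 2 of Theorem~\ref{thm:main} gives (b)$\Rightarrow$(c). For (c)$\Rightarrow$(a), take $x=y_{\varphi_h}$ and $\sigma=\varphi_h$ with $h$ large.

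Assume (a), and let $\nu$ be a Lipschitz constant of $x$. For every interval $J$ we have $\int_{\sigma^{-1}(J)}\sigma'\le|J|$. By outer regularity it follows that
\begin{equation}\label{eq:mono}
\int_If(\sigma)\sigma'\,d\tau\le\int_If\,ds\qquad\text{for all Borel }f\ge0.
\end{equation}
Since $|y'|\le\nu\sigma'$ a.e., we have $\sigma'>0$ a.e.\ on $Z:=\{y'\ne0\}$. By \eqref{eq:mono}, $x$ is then differentiable at $\sigma(\tau)$ for a.e.\ $\tau\in Z$, and there $x'(\sigma)=y'/\sigma'$. Another application of \eqref{eq:mono} shows that
\[g_1:=\sigma'\,G(\sigma,y,y'/\sigma')\ \text{ on }Z,\qquad g_1:=0\ \text{ elsewhere},\]
is integrable. Iterating (T$_\rho$) gives $\kappa'$ with $G(s,z,v)\le\kappa'G(\tau,z,v)$ for all $s,\tau\in I$, $z\in y(I)$ and $v\in\R^n$. So (W$_y$) holds with $W=\max\{1,\sigma'\chi_Z\}$ and $g_0=\kappa'(G(\cdot,y,y')+g_1)$.

Almost every point of $I\setminus Z$, and of $Z\cap\{\sigma'<1\}$, belongs to $A_y$. If $|A_y|=0$, then $\sigma'\ge1$ a.e. Since $\int_I\sigma'\le T-t$, this forces $\sigma'=1$ and $|y'|\le\nu$ a.e., a contradiction. This proves (b).

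Finally let $y$ be injective. Clearly (c) excludes the gap. If there is no gap, there is a Lipschitz $x:I\to y(I)$ of finite energy with the end points of $y$. The function $y^{-1}\circ x:I\to I$ is continuous and fixes $t$ and $T$. Hence $\sigma(\tau):=\min\{s:x(s)=y(\tau)\}$ is well defined and increasing, and (a) holds.
\end{proof}

\subsection{Non-occurrence of the phenomenon}

\begin{corollary}\label{cor:phen}
Suppose that the following hold for every compact $\mathcal K\subset\mathcal S$.
\begin{itemize}
\item $\Psi$ is bounded above and away from $0$ on $I\times\mathcal K\times\R^n$.
\item $\Lambda$ is bounded on $I\times\mathcal K\times B_{\nu_0}$ for some $\nu_0>0$.
\item If $(s,z,v)\in\Dom(\Lambda)$ and $z\in\mathcal K$, then $(s,z,rv)\in\Dom(\Lambda)$ for some $r>1$.
\item (T$_\rho$) holds on $\mathcal K$, where either $\inf\rho>0$; or $p>1$ and $\int_1^\infty\rho(k)k^{-1/p}dk=+\infty$; or $\Lambda$ is radially convex and $\int_1^\infty\rho=+\infty$.
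\end{itemize}
Then the \textbf{Lavrentiev phenomenon does not occur} for $(\mathcal P_X^{\mathcal S})$ or for $(\mathcal P_{X,Y}^{\mathcal S})$.
\end{corollary}

\begin{proof}
Let $y$ be admissible with $F(y)<+\infty$, and take $\mathcal K=y(I)$. Then $\Lambda(\cdot,y,y')$ is integrable, (W$_y$) holds with \eqref{eq:W}, and $|I\setminus A_y|=0$. Apply Claim 3 of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Optimality of the conditions on $\rho$}
If $\rho$ fails the relevant condition, there is a counterexample that is scalar, continuous and free of state constraints. The next theorem is proved in \S\ref{sec:ex}.

\begin{theorem}[\textbf{Occurrence of the phenomenon}]\label{thm:sharp}
Let $\Psi\equiv1$ and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\int_1^\infty\rho(k)\,dk<+\infty$;
\item $p>1$ and $\int_1^\infty\rho(k)k^{-1/p}\,dk<+\infty$, or $p=1$ and $\inf\rho=0$.
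\end{enumerate}
Then there are $I=[0,T]$, a continuous $\Lambda:I\times\R\times\R\to[0,+\infty[$ with $\Lambda\ge|v|^p$, a function $y\in W^{1,p}(I)$ with $y(0)=0$, and $C>0$, such that:
\begin{enumerate}
\item $\Lambda$ satisfies (T$_\rho$) on $\R$, and each $\Lambda(\cdot,z,v)$ is Lipschitz with $|\partial_s\Lambda|\le G/\rho(G)$ a.e.;
\item $F(y)\le C$, while $F(x)\ge2C$ for all Lipschitz $x$ with $x(0)=0$ and $x(T)$ in a fixed neighbourhood of $y(T)$.
\end{enumerate}
In case (a), $\Lambda$ can be taken convex in $v$.
\end{theorem}

In particular, the phenomenon occurs for two end points, and there is a gap at $y$ even for one end point.

\begin{corollary}[\textbf{Exact criteria in the real valued case}]\label{cor:iff}
Let $\omega:\,]0,+\infty[\,\to\,]0,+\infty[$ be nondecreasing. Let $\mathcal L_\omega$ be the class of Borel Lagrangians $L=\Lambda\ge0$, on any compact interval and in any dimension, that are bounded on bounded sets, are absolutely continuous in time and satisfy \eqref{eq:omega}. The Lavrentiev phenomenon is absent from all problems $(\mathcal P_{X,Y}^{\mathcal S})$
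\begin{enumerate}
\item for all radially convex members of $\mathcal L_\omega$ if and only if $\displaystyle\int_1^\infty\frac{dk}{\omega(k)}=+\infty$;
\item for all members of $\mathcal L_\omega$, when $p>1$, if and only if $\displaystyle\int_1^\infty\frac{dk}{k^{1/p}\omega(k)}=+\infty$;
\item for all members of $\mathcal L_\omega$, when $p=1$, if and only if $\omega$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:T} and Corollary~\ref{cor:phen}. Necessity follows from Theorem~\ref{thm:sharp} with $\rho=1/\omega$.
\end{proof}

For instance, in the radially convex case the bound $|\partial_s\Lambda|\le CG^2\log(1+G)$ excludes the phenomenon, and the bound $|\partial_s\Lambda|\le CG^2\log^{1+\varepsilon}(1+G)$ does not.

\section{Proof of the main result}

As in \cite{CFM,M3,M1}, we slow the trajectory down on one set and recover the lost time on another. Two points differ from those proofs.
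\begin{itemize}
\item The slowing down is governed by the energy density rather than by the speed. Under (O$_3$), the permitted density is lowered as the delay accumulates.
\item The lost time is recovered at the first opportunity. In Claim 3 this confines the whole modification to a small set.
\end{itemize}
In this section the assumptions of Theorem~\ref{thm:main} are in force, and $M$ is a bound for $\Psi$ on $I\times y(I)\times\R^n$. Set
\[g:=G(\cdot,y,y')+W+|y'|^p+g_0\in L^1(I).\]
For a.e.\ $\tau$ and all $s\in I$,
\begin{equation}\label{eq:g}
W\le g,\qquad G(\tau,y,y')\le g,\qquad W\,G(s,y,y'/W)\le g .
\end{equation}

\subsection{Two fundamental lemmas}

\begin{lemma}[\textbf{Slowing down}]\label{lem:slow}
For every $k\ge1$ there is a measurable function $w$ with $1\le w\le W$, $w=1$ on $\{g\le k\}$ and $y'/w\in L^\infty$, such that for a.e.\ $\tau$
\begin{equation}\label{eq:slow}
w\,G(s,y,y'/w)\le\kappa g\qquad\text{whenever }s\in I,\ |s-\tau|\le\int_t^\tau(w-1).
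\end{equation}
The same statement holds with $\int_\tau^T$ in place of $\int_t^\tau$.
\end{lemma}

\begin{proof}
{\em Cases (O$_1$) and (O$_2$).} There is $\lambda\ge k$ with
\begin{equation}\label{eq:level}
\int_{\{g>\lambda\}}W\,d\tau\le\rho(\lambda).
\end{equation}
Under (O$_1$) this holds for all large $\lambda$. Under (O$_2$), if it failed for every $\lambda\ge k$, Tonelli's theorem and H\"older's inequality would give
\[\int_k^\infty\rho(\lambda)\lambda^{-1/p}\,d\lambda\le\int_IW\int_0^{g}\lambda^{-1/p}\,d\lambda\,d\tau\le\frac p{p-1}\|W\|_p\|g\|_1^{1-1/p}<+\infty .\]
Put $w=W$ on $\{g>\lambda\}$ and $w=1$ elsewhere. On $\{g>\lambda\}$, \eqref{eq:slow} follows from \eqref{eq:g}. On $\{g\le\lambda\}$ we have $|y'|^p\le\lambda$ and, by \eqref{eq:level},
\[\int_I(w-1)\le\rho(\lambda)\le\rho(G(\tau,y,y')).\]
There \eqref{eq:slow} follows from (T$_\rho$). This $w$ serves for both statements.

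{\em Case (O$_3$).} We may assume $\inf\rho=0$. Let $\rho_j:=\rho(2^j)$, and fix an integer $j_0$ with $2^{j_0}\ge k$. Since $\rho_j=\sum_{i\ge j}(\rho_i-\rho_{i+1})$,
\[+\infty=\int_{2^{j_0}}^\infty\rho\le\sum_{j\ge j_0}2^j\rho_j\le2\sum_{i\ge j_0}2^i(\rho_i-\rho_{i+1}).\]
Choose $j_1$ with $\sum_{j=j_0}^{j_1}2^j(\rho_j-\rho_{j+1})\ge\|g\|_1$. We can then split $I$, from left to right, into possibly empty intervals $I_{j_1},I_{j_1-1},\dots,I_{j_0}$ such that
\[\int_{I_j}g\le2^j(\rho_j-\rho_{j+1}).\]
Define
\[w:=\min\big\{W,\max\{1,2^{-j}g\}\big\}\qquad\text{on }I_j .\]
Then $1\le w\le W$, and $w=1$ on $\{g\le k\}$. For $\tau\in I_j$,
\begin{equation}\label{eq:delay}
\int_t^\tau(w-1)\le\sum_{i=j}^{j_1}2^{-i}\int_{I_i}g\le\rho_j .
\end{equation}

Where $w=W$, the quotient $y'/w$ is bounded and \eqref{eq:slow} follows from \eqref{eq:g}. Consider next a point $\tau\in I_j$ with $w<W$, so that $w\ge2^{-j}g$. The function $r\mapsto G(\tau,y,ry')$ is convex on $]0,1]$, so $u\mapsto uG(\tau,y,y'/u)$ is convex on $[1,+\infty[$. By \eqref{eq:g} the latter is at most $g$ at $u=1$ and at $u=W$. Therefore
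\[w\,G(\tau,y,y'/w)\le g,\qquad\text{and so}\qquad G(\tau,y,y'/w)\le2^j .\]
In particular $|y'/w|^p\le2^{j_1}$ and $\rho(G(\tau,y,y'/w))\ge\rho_j$. Now \eqref{eq:slow} follows from \eqref{eq:delay} and (T$_\rho$). For the second statement, order the intervals from right to left.
\end{proof}

The next lemma is the classical reflection of Skorokhod \cite{Sk} for absolutely continuous paths. We include the proof.

\begin{lemma}[\textbf{Recovering the delay}]\label{lem:refl}
Let $a,b\in L^1(I)$ be nonnegative, with $ab=0$ a.e. There is an absolutely continuous function $d$ on $I$ such that
\[d'=a-b\chi_{\{d>0\}}\ \text{ a.e.},\qquad0\le d(\tau)\le\int_t^\tau a,\qquad\int_{\{d>0\}}b\le\int_Ia .\]
\end{lemma}

\begin{proof}
Let $f(\tau)=\int_t^\tau(a-b)$, $m(\tau)=\min_{[t,\tau]}f$ and $d=f-m\ge0$. For $\tau_1<\tau_2$ we have $0\le m(\tau_1)-m(\tau_2)\le\int_{\tau_1}^{\tau_2}b$, so $m$ is nonincreasing and absolutely continuous. On $\{d>0\}$ it is locally constant, and hence $d'=a-b$ a.e.\ there. Almost everywhere on $\{d=0\}$ we have $d'=0$, so $a-b=m'\le0$; since $ab=0$, this gives $a=0$. The equation follows. Integrating it and using $d(t)=0\le d(T)$ gives the two upper bounds.
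\end{proof}

\subsection{Changes of time and approximation}

\begin{lemma}\label{lem:conv}
Let $\varphi_h$ be changes of time for $y$ that converge uniformly to the identity. Set
\[J_h:=\varphi_h^{-1}(I),\qquad Q_h:=\{\tau\in J_h:\varphi_h'=1\},\qquad y_h:=y_{\varphi_h}.\]
Assume that $|I\setminus Q_h|\to0$ and that
\begin{equation}\label{eq:dom}
\varphi_h'\,G(\varphi_h,y,y'/\varphi_h')\le\kappa g+r_h\qquad\text{a.e. on }J_h,
\end{equation}
where $r_h\ge0$, $r_h=0$ a.e.\ on $Q_h$ and $\|r_h\|_1\to0$. Then $y_h\to y$ in $W^{1,p}$. If (C$_y$) holds, then $\limsup_hF(y_h)\le F(y)$. If (C$_y$) holds with continuity, then $F(y_h)\to F(y)$.
\end{lemma}

\begin{proof}
Let $N_h:=\varphi_h(J_h\setminus Q_h)=I\setminus\varphi_h(Q_h)$. By \eqref{eq:cv} and \eqref{eq:dom},
\begin{equation}\label{eq:small}
\int_{N_h}G(s,y_h(s),y_h'(s))\,ds\le\kappa\int_{I\setminus Q_h}g+\|r_h\|_1\to0 .
\end{equation}
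Since $G\ge1+|v|^p$, both $|N_h|$ and $\int_{N_h}|y_h'|^p$ tend to $0$. Hence $\|y_h'-y'\|_{L^p(N_h)}\to0$. The map $\varphi_h$ preserves measure on $Q_h$. Thus, for every continuous $f:I\to\R^n$,
\[\|y_h'-y'\|_{L^p(\varphi_h(Q_h))}=\|y'-y'\circ\varphi_h\|_{L^p(Q_h)}\le2\|y'-f\|_p+\|f-f\circ\varphi_h\|_{L^p(Q_h)} .\]
Letting $h\to\infty$ and then $f\to y'$ in $L^p$, we obtain $y_h'\to y'$ in $L^p$. As $y_h(t)=y(t)$, the first assertion follows.

By \eqref{eq:cv}, \eqref{eq:small} and the bound $L\le MG$,
\[F(y_h)=\int_{Q_h}L(\varphi_h,y,y')\,d\tau+o(1).\]
The integrand, extended by $0$ outside $Q_h$, is at most $M\kappa g$. Under (C$_y$) its upper limit is at most $L(\tau,y,y')$ a.e., and the reverse Fatou lemma gives $\limsup_hF(y_h)\le F(y)$. In the continuous case, $\int_{Q_h}|L(\varphi_h,y,y')-L(\tau,y,y')|\,d\tau\to0$ by dominated convergence, and so $F(y_h)\to F(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

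\noindent{\em Proof of Claim 1.} Let $w_h$ be given by Lemma~\ref{lem:slow} with $k=h$, and put $\varphi_h(\tau)=t+\int_t^\tau w_h$. This is a change of time, and
\[0\le\varphi_h(\tau)-\tau=\int_t^\tau(w_h-1)\le\int_{\{g>h\}}g\to0 .\]
Consequently $|I\setminus Q_h|\le|\{g>h\}|+\int_{\{g>h\}}g\to0$. Inequality \eqref{eq:slow} with $s=\varphi_h(\tau)$ gives \eqref{eq:dom} with $r_h=0$. Lemma~\ref{lem:conv} proves the claim.

\medskip
\noindent{\em Proof of Claims 2 and 3.} In both claims $|A_y|>0$.
\begin{enumerate}[label={\em\roman*)},leftmargin=*]
\item {\em The set available for acceleration.} With $\mu$ as in \eqref{eq:mu}, let
\[E_h:=\{\tau\in A_y:\ g\le h,\ G(\tau,y,y'/\mu)\le h,\ \mu\le1-1/h\}.\]
These sets increase with $h$, and $|A_y\setminus E_h|\to0$. We consider only $h$ so large that $|E_h|>0$.

\item {\em Slowing down from each end point.} Choose $k_h\ge h$ so large that $\varepsilon_h:=\int_{\{g>k_h\}}g$ satisfies
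\begin{equation}\label{eq:eps}
\varepsilon_h\le\rho(h),\qquad\varepsilon_h\le h^{-3},\qquad2h\varepsilon_h<|E_h| .
\end{equation}
Let $w_+$ and $w_-$ be given by the first and the second statement of Lemma~\ref{lem:slow} with $k=k_h$. Then $w_\pm=1$ on $E_h$ and $\int_I(w_\pm-1)\le\varepsilon_h$.

\item {\em The delay and the advance.} Let $b=1-\mu$ on $E_h$ and $b=0$ elsewhere. Apply Lemma~\ref{lem:refl} with $a=w_+-1$ and, after reversing time, with $a=w_--1$. We obtain absolutely continuous functions $d_\pm$ with
\[\begin{aligned}
d_+'&=w_+-1-b\chi_{\{d_+>0\}},&\qquad0\le d_+(\tau)&\le\int_t^\tau(w_+-1),\\
-d_-'&=w_--1-b\chi_{\{d_->0\}},&0\le d_-(\tau)&\le\int_\tau^T(w_--1).
\end{aligned}\]
Since $b\ge1/h$ on $E_h$, the lemma also gives
\begin{equation}\label{eq:used}
|E_h\cap\{d_\pm>0\}|\le h\varepsilon_h .
\end{equation}
By \eqref{eq:eps} there is a point $\tau_h\in E_h$ with $d_+(\tau_h)=d_-(\tau_h)=0$.

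\item {\em The change of time.} Define
\[\varphi_h(\tau):=\begin{cases}\tau+d_+(\tau)&\text{if }\tau\le\tau_h,\\ \tau-d_-(\tau)&\text{if }\tau>\tau_h,\end{cases}\qquad
w(\tau):=\begin{cases}w_+(\tau)&\text{if }\tau\le\tau_h,\\ w_-(\tau)&\text{if }\tau>\tau_h.\end{cases}\]
The function $\varphi_h$ is absolutely continuous, fixes $t$ and $T$, and satisfies $|\varphi_h(\tau)-\tau|\le\varepsilon_h$. Let
\[U_h:=\{\tau:\varphi_h(\tau)\ne\tau\},\qquad\Sigma_h:=E_h\cap U_h .\]
By \eqref{eq:used}, $|\Sigma_h|\le2h\varepsilon_h\le2h^{-2}$. Almost everywhere,
\[\varphi_h'=\mu\ \text{ on }\Sigma_h,\qquad\varphi_h'=w\ \text{ on }I\setminus\Sigma_h .\]
So $\varphi_h'>0$ a.e. Moreover $y'/\varphi_h'$ is bounded, because $y'/w$ is bounded and $|y'/\mu|^p\le h$ on $E_h$. Thus $\varphi_h$ is a change of time, and $y_h:=y_{\varphi_h}$ is Lipschitz and admissible for $(\mathcal P_{X,Y}^{\mathcal S})$. Furthermore
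\[|\{\varphi_h'\ne1\}|\le|\{g>k_h\}|+|\Sigma_h|\to0 .\]

\item {\em The energy estimate.} On $I\setminus\Sigma_h$, the bounds on $d_\pm$ allow us to take $s=\varphi_h(\tau)$ in Lemma~\ref{lem:slow}. This gives
\[\varphi_h'\,G(\varphi_h,y,y'/\varphi_h')\le\kappa g\qquad\text{a.e. on }I\setminus\Sigma_h .\]
On $\Sigma_h$ we have $|\varphi_h(\tau)-\tau|\le\rho(h)\le\rho(G(\tau,y,y'/\mu))$, and (T$_\rho$) gives $\mu\,G(\varphi_h,y,y'/\mu)\le\kappa h$. Hence \eqref{eq:dom} holds with $r_h=\kappa h\chi_{\Sigma_h}$. This function vanishes a.e.\ on $\{\varphi_h'=1\}$, and $\|r_h\|_1\le2\kappa/h$. By Lemma~\ref{lem:conv}, $y_h\to y$ in $W^{1,p}$ and Claim 2 holds.

\item {\em The case $|I\setminus A_y|=0$.} Now $|U_h|\le|I\setminus E_h|+|\Sigma_h|\to0$. The bijection $\varphi_h$ of $I$ fixes each point outside $U_h$, so $\varphi_h(U_h)=U_h$. Outside $U_h$ we have $y_h=y$, and therefore $y_h'=y'$ a.e. By \eqref{eq:cv} and \eqref{eq:dom},
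\[\|L(\cdot,y_h,y_h')-L(\cdot,y,y')\|_1\le M(\kappa+1)\int_{U_h}g+M\|r_h\|_1\to0 .\]
This proves Claim 3.\qed
\end{enumerate}

\section{Examples}\label{sec:ex}

We first prove Theorem~\ref{thm:sharp}. As in Mani\`a's example, the trajectory $y$ starts with infinite speed, so every Lipschitz competitor is initially late. We make the Lagrangian grow with the delay about as fast as (T$_\rho$) permits.

\subsection{A common construction}
In both cases of Theorem~\ref{thm:sharp}, $\rho(k)\to0$ as $k\to\infty$. Let
\[H(k):=\int_0^{k/2}\frac{d\lambda}{\rho(\lambda)}\qquad(k\ge0).\]
This function is convex, increasing and locally Lipschitz, $H(0)=0$, and for $k>0$
\begin{equation}\label{eq:H}
\frac k{4\rho(k/4)}\le H(k)\le H(2k)\le\frac k{\rho(k)} .
\end{equation}
The function $\Phi(u):=\int_1^udk/H(k)$ is a homeomorphism of $[0,+\infty]$ onto $[-\infty,\Phi(+\infty)]$. For $\eta\ge0$ and $u\in[0,+\infty]$ define
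\[\ell(\eta,u):=\Phi^{-1}\big(\min\{\Phi(u)+\eta,\Phi(+\infty)\}\big).\]
Thus $\ell(\cdot,u)$ solves $\ell'=H(\ell)$ with initial value $u$, and equals $+\infty$ from the blow-up time on. The function $\ell$ is continuous and nondecreasing in each variable, and
\[\ell(\eta,0)=0,\qquad\ell(\eta+\eta',u)=\ell(\eta',\ell(\eta,u)),\qquad\ell(\eta,u)\ge u+\eta H(u)\quad(u<+\infty).\]
A convex combination $m$ of two solutions satisfies $m'\ge H(m)$. By comparison, $\ell(\eta,\cdot)$ is convex. Since it vanishes at $0$, it is superadditive, and therefore
\begin{equation}\label{eq:super}
\ell(\eta,a)+c\le\ell(\eta,a+c)\qquad(a,c\ge0).
\end{equation}
By \eqref{eq:H}, $\Phi(2k)-\Phi(k)\ge k/H(2k)\ge\rho(k)$. So
\begin{equation}\label{eq:double}
\ell(\eta,k)\le2k\qquad\text{if }\eta\le\rho(k).
\end{equation}

\begin{lemma}\label{lem:flow}
Let $\theta:\R\to\R$ and $\Delta(s,z):=(s-\theta(z))^+$. Suppose that
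\[\Lambda(s,z,v)=\inf_\xi\big\{\ell\big(\Delta(s,z),a_\xi(z,v)\big)+c_\xi(z,v)\big\}\]
for some families of functions $a_\xi,c_\xi$ with values in $[0,+\infty]$, and that each $\Lambda(\cdot,z,v)$ is bounded. Then $\Lambda$ has property 1 of Theorem~\ref{thm:sharp}.
\end{lemma}

\begin{proof}
The function $G$ has the same form, with $1+|v|^p$ added to $c_\xi$. We have $\Delta(s,z)\le\Delta(\tau,z)+|s-\tau|$. The semigroup property and \eqref{eq:super}, followed by passage to the infimum, give
\[G(s,z,v)\le\ell\big(|s-\tau|,G(\tau,z,v)\big).\]
By \eqref{eq:double}, (T$_\rho$) holds with $\kappa=2$. If $G(\cdot,z,v)\le k_0$ and $|s-\tau|\le\rho(k_0)$, the right-hand side is at most $G(\tau,z,v)+H(2k_0)|s-\tau|$. Hence $G(\cdot,z,v)$ is Lipschitz. Letting $s\to\tau$ from both sides at a point of differentiability, we get $|\partial_sG|\le H(G)\le G/\rho(G)$.
\end{proof}

We shall use three further facts.

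\medskip\noindent{\em The blow-up level.} Suppose that $\int_1^\infty\rho(k)k^{\alpha-1}dk<+\infty$ for some $\alpha\in\,]0,1]$. By \eqref{eq:H}, $R(u):=\int_u^\infty dk/H(k)$ is a decreasing homeomorphism of $]0,+\infty[$. Its inverse $K$ satisfies $K(0^+)=+\infty$ and
\begin{equation}\label{eq:K}
\ell(\eta,u)=+\infty\ \text{ for }u\ge K(\eta),\qquad\int_0^1K^\alpha\,d\eta=\int_{K(1)}^\infty\frac{k^\alpha}{H(k)}\,dk<+\infty .
\end{equation}

\medskip\noindent{\em Convex majorants.} Let $c>0$, and let $f:[c,+\infty[\,\to[0,+\infty[$ be bounded on bounded sets. Then
\begin{equation}\label{eq:Theta}
\Theta(v):=\sum_{j\ge0}\Big(\sup_{[c,(j+2)c]}f\Big)\big(|v|/c-j\big)^+
\end{equation}
is real valued, even and convex, with $\Theta(0)=0$ and $\Theta\ge f$ on $[c,+\infty[$.

\medskip\noindent{\em The crossing time.} Let $\vartheta:\R\to[0,+\infty[$ be continuous and nondecreasing, with $\vartheta=0$ on $]-\infty,0]$ and $\vartheta(z)/z\to0$ as $z\to0^+$. Let $x$ be Lipschitz on $[0,T]$, with $x(0)=0$ and $\vartheta(x(T))\ge T$. Then $\vartheta(x(s))<s$ for small $s>0$. So there is $b\in\,]0,T]$ such that
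\begin{equation}\label{eq:cross}
\vartheta(x(b))=b,\qquad\vartheta(x(s))<s\ \text{ for }0<s<b .
\end{equation}

\subsection{The convex case: proof of Theorem~\ref{thm:sharp} under (a)}
Take $K$ as in \eqref{eq:K} with $\alpha=1$. Put $V=K^{1/p}$, $T=1$ and
\[y(s):=4\int_0^sV(\sigma/2)\,d\sigma,\qquad C:=2\|y'\|_p^p<+\infty .\]
Let $\theta$ be the inverse of $y$, extended continuously by constants outside $[0,y(1)]$, and let $\Delta(s,z)=(s-\theta(z))^+$. By \eqref{eq:Theta}, applied to $f(v)=C/R(v^p)$ on $[V(1),+\infty[$, we can choose $\Theta$ with
\[\Theta(V(\eta))\ge C/\eta\qquad(0<\eta\le1).\]
Define
\[\Lambda(s,z,v):=|v|^p+\inf_{\xi\in\R}\big\{\ell\big(\Delta(s,z),|\xi|^p\big)+\Theta(v-\xi)\big\}.\]
The infimum is an infimal convolution of convex functions, so it is convex in $v$. It lies between $0$ and $\Theta(v)$, so it is locally Lipschitz in $v$, uniformly in $\Delta$. It is continuous in $\Delta$ by the argument of Lemma~\ref{lem:flow}. Hence $\Lambda$ is continuous, and Lemma~\ref{lem:flow} gives property 1. On the graph of $y$ we have $\Delta=0$, and the choice $\xi=v$ gives $F(y)\le C$.

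Let $\vartheta=2\theta$. Then $\vartheta(z)/z\to0$ because $y'(0^+)=+\infty$, and $\vartheta(y(1))=2>T$. Let $x$ be Lipschitz with $x(0)=0$ and $\vartheta(x(T))\ge T$; the last condition holds for $x(T)$ in a neighbourhood of $y(T)$. With $b$ as in \eqref{eq:cross},
\[x(b)=y(b/2),\qquad x(b/2)<y(b/4),\qquad\Delta(s,x(s))\ge b/4\ \text{ on }[b/2,b].\]
By \eqref{eq:K}, on this interval only the values $|\xi|<V(b/4)$ contribute to the infimum. So
\[\Lambda(s,x(s),x'(s))\ge\Theta\big((x'(s)-V(b/4))^+\big)\qquad\text{a.e. on }[b/2,b].\]
Since $y'$ is decreasing, the mean of $x'$ over $[b/2,b]$ is at least
\[\frac2b\big(y(b/2)-y(b/4)\big)\ge\frac12\,y'(b/2)=2V(b/4).\]
Jensen's inequality yields $F(x)\ge\frac b2\,\Theta(V(b/4))\ge2C$.\qed

\subsection{The nonconvex case: proof of Theorem~\ref{thm:sharp} under (b)}
If $p>1$, take $K$ as in \eqref{eq:K} with $\alpha=1-1/p$. If $p=1$, then $H(u)/u\to+\infty$ by \eqref{eq:H}. In that case choose a continuous nonincreasing $K:\,]0,1]\to\,]0,+\infty[$, with $K(0^+)=+\infty$, such that $H(u)\ge24u/\eta^2$ for $u\ge K(\eta)$. Then
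\begin{equation}\label{eq:K1}
\ell(\eta,u)\ge24u/\eta\qquad\text{for }u\ge K(\eta).
\end{equation}
In both cases, for $0\le\eta\le1$ let
\[P(\eta):=\int_0^\eta K^{1-1/p},\qquad\zeta(\eta):=\int_0^\eta P^{-1/2},\qquad Y:=\zeta(1).\]
The function $\zeta$ is finite because $P(\eta)\ge K(1)^{1-1/p}\eta$. Let $\delta:[0,Y]\to[0,1]$ be its inverse, and set
\[q(z):=K(\delta(z))^{1/p},\qquad\theta(z):=\int_0^z\frac1q,\qquad T:=\theta(Y),\qquad y:=\theta^{-1}.\]
Then $y$ is absolutely continuous, $y'=q(y)$, and
\[\|y'\|_p^p=\int_0^Yq^{p-1}\,dz=\int_0^1P'P^{-1/2}\,d\eta=2P(1)^{1/2}<+\infty .\]
Put $C:=3\|y'\|_p^p$. When $p=1$ we have $Y=2$, $C=6$ and $\delta(z)=z^2/4\le z$.

Extend $\theta,\delta,q$ continuously by constants outside $[0,Y]$, with $q=+\infty$ on $]-\infty,0]$. Let $\vartheta:=\theta+\delta$. Since $q(0^+)=\zeta'(0^+)=+\infty$, we have $\vartheta(z)/z\to0$ as $z\to0^+$. Also $\vartheta(Y)=T+1>T$.

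The function $z/(2\vartheta(z))$ is continuous and positive on $]0,Y]$ and tends to $+\infty$ at $0$. It therefore has a positive minimum, and its sublevel sets stay away from $z=0$. By \eqref{eq:Theta} we can choose $\Theta$ such that
\begin{equation}\label{eq:Theta2}
\Theta(v)\ge4Cv/z\qquad\text{whenever }0<z\le Y\text{ and }v\ge\frac z{2\vartheta(z)} .
\end{equation}
With $\Delta(s,z)=(s-\theta(z))^+$, define
\[\Lambda(s,z,v):=|v|^p+\min\big\{\Theta(v),\ \ell\big(\Delta(s,z),|v|^p+q(z)^p\big)\big\}.\]
This function is real valued and continuous. It has the form required in Lemma~\ref{lem:flow}, with the two pairs $(a,c)=(0,|v|^p+\Theta(v))$ and $(a,c)=(|v|^p+q(z)^p,|v|^p)$. So property 1 holds. Along $y$ we have $\Lambda\le3|y'|^p$, whence $F(y)\le C$.

If $0<z\le Y$ and $s\ge\vartheta(z)$, then $\Delta(s,z)\ge\delta(z)$, while $q(z)^p=K(\delta(z))$. Using \eqref{eq:K} for $p>1$ and \eqref{eq:K1} for $p=1$, we find
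\begin{equation}\label{eq:late}
\Lambda(s,z,v)\ge\min\{\Theta(v),\,4C|v|/z\}.
\end{equation}
Let $x$ be Lipschitz with $x(0)=0$ and $\vartheta(x(T))\ge T$; again this holds for $x(T)$ in a neighbourhood of $y(T)$. Take $b$ as in \eqref{eq:cross} and put $z_*=x(b)$. Then $0<z_*<Y$, $b=\vartheta(z_*)$ and $x\le z_*$ on $[0,b]$. Let
\[E:=\{s\in[0,b]:\ x(s)>0,\ x'(s)\ge z_*/(2b)\}.\]
From $z_*=\int_0^bx'\chi_{\{x>0\}}\le\int_Ex'+z_*/2$ we get $\int_Ex'\ge z_*/2$. By \eqref{eq:Theta2} and \eqref{eq:late}, $\Lambda(s,x(s),x'(s))\ge4Cx'(s)/z_*$ on $E$. Therefore $F(x)\ge2C$.\qed

\subsection{Extended valued Lagrangians}

\begin{example}[A moving speed limit]
Let $c:I\times\R^n\to[1,+\infty[$ be Borel and $1$-Lipschitz in time; it need not be locally bounded. Let
\[\Lambda(s,z,v)=\begin{cases}(c(s,z)-|v|)^{-1}&\text{if }|v|<c(s,z),\\ +\infty&\text{otherwise.}\end{cases}\]
The effective domain depends on time in general, so the results of \cite{M1,M2} recalled above do not apply. If $G(\tau,z,v)=k$, then $c(\tau,z)-|v|\ge1/k$, and this margin is at most halved within a time $1/(2k)$. So (T$_\rho$) holds with $\kappa=2$ and $\rho(k)=1/(2k)$. Moreover $\Lambda$ is convex in $v$ and is at most $2$ for $|v|\le1/2$. Corollary~\ref{cor:phen} excludes the phenomenon for every state constraint and every Borel $\Psi$ lying between two positive constants.
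\end{example}

\begin{example}[Hypothesis (C$_y$) cannot be dropped from Claim 1]
We adapt Alberti's example reported in \cite{M1}. Let $I=[0,1]$ and $n=p=1$. Let $\Lambda(z,v)=1$ if $2|zv|\le1$ and $\Lambda=+\infty$ otherwise. Let $\Psi(s,z)=1$ if $z^2=s$ and $\Psi=2$ otherwise. For $y(s)=\sqrt s$ we have $F(y)=1$ and $|A_y|=0$, and all the hypotheses of Claim 1 except (C$_y$) hold. If $x$ is Lipschitz with $x(0)=0$ and $F(x)<+\infty$, then $s-x(s)^2$ is nondecreasing and is positive for small $s>0$. Hence $F(x)=2$.
\end{example}

\section{Further developments and questions}
\begin{enumerate}
\item The criteria of Corollary~\ref{cor:iff} are exact for classes of Lagrangians; an individual Lagrangian may violate them and have no gap. Our counterexamples use a function $\Theta$ whose growth is not prescribed. How do the criteria change under a given upper bound $\Lambda\le C(1+|v|^q)$?
\item Proposition~\ref{prop:nec} characterizes the absence of the gap when the state constraint is the simple arc $y(I)$. For larger sets $\mathcal S$, competitors may leave the curve. Is there a comparably explicit criterion in that case?
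\end{enumerate}

\end{document}
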